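# A Short Proof of the Whittle Asymptotics for Markov-Switching Multifractal Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Žikeš, Baruník and Shenai that the Whittle estimator of the Markov-Switching Multifractal Duration (MSMD) model is strongly consistent and asymptotically normal. We show that a product of two centered log-durations forgets the past at a geometric rate, uniformly in the lag between them. Up to a negligible error, the entire Whittle score is therefore a martingale with stationary increments. The only probabilistic limit theorems we use are the ergodic theorem and the central limit theorem for such martingales. The proof needs four moments rather than $4+r$, as those authors conjectured, and it also delivers the fourth-order cumulants in closed form.

## 1 Introduction

The times between events in financial markets are strongly autocorrelated. The MSMD model, proposed by Žikeš, Baruník and Shenai (2012, henceforth ZBS) and independently by Chen, Diebold and Schorfheide (2013), captures this with the random multipliers of Calvet and Fisher (2004). Its exact likelihood is expensive when the multipliers are many. ZBS therefore estimate it by Whittle's method, and their main result is that the estimator is strongly consistent and asymptotically normal (their Propositions 1 and 2).

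Their proof of normality passes through a good deal of general theory. They establish $\beta$-mixing using Carrasco and Chen (2002), write the log-durations as a vector moving average, and verify five conditions of a theorem of Hosoya and Taniguchi (1982). One condition requires a case analysis of conditional fourth moments. Another rests on a cumulant inequality of Doukhan and León (1989), which costs a moment of order $4+r$ with $r>0$.

Other general theorems are available, but they are no lighter. The closest to our work is that of Bardet, Doukhan and León (2008), who build on Rosenblatt (1985). They prove a central limit theorem for finitely many sample autocovariances under a condition on conditional expectations, and extend it to all lags by a tightness argument in the dual of a Sobolev space. Shao (2010) works with four moments, but places his conditions on the linear innovations and compares their periodogram with that of the data. Norlyk (2026) treats the exact Gaussian quasi-likelihood under strong mixing and more than four moments.

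We give a direct argument. The rule by which a multiplier is renewed yields a bound on the conditional expectation of a product of two observations, and this bound does not depend on their lag. We can thus sum over all lags first and take a limit once. No mixing coefficients, truncation of lags, tightness argument or moving average representation is needed, and we invoke no theorem about periodograms or quadratic forms.

Second, the same rule gives the fourth-order cumulants exactly. This replaces the cumulant inequality, settles the case $r=0$ conjectured by ZBS, and makes the limiting variance explicit.

The individual devices are classical. We follow Hannan (1973) in deriving consistency from the sample autocovariances. The martingale decomposition is that of Gordin (1969), and the variance calculation goes back to Bartlett (1946). A single multiplier is a DAR(1) chain in the sense of Jacobs and Lewis (1978), and the moments of one chain that we derive also appear in Appendix A.3 of ZBS. Our contribution is the short route through these ingredients.

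Section 2 sets up the model and records the two facts about it that drive the proof. Section 3 states the results and discusses the limiting variance, and Section 4 closes. All derivations are in the Appendix.

## 2 The MSMD Model

Fix $k\ge1$. The $t$-th duration is
$$X_t=\bar\psi\,\epsilon_t\prod_{j=1}^kM_{j,t},\qquad t\in\mathbb Z,$$
where $\bar\psi>0$ is a constant and the positive innovations $\epsilon_t$ are *iid*. In each period the $j$-th multiplier is renewed with probability
$$\gamma_j=1-(1-\gamma_k)^{b^{j-k}},\qquad b>1,\quad 0<\gamma_k<1,$$
and otherwise keeps its value. A renewal replaces it by a fresh copy of a positive random variable $M$. The $k$ multipliers and the innovation sequence are independent, and the process is stationary.

Write $x_t=\log X_t$, $m=\log M$ and $e=\log\epsilon_0$. Throughout, the variances $\sigma_m^2$ and $\sigma_e^2$ of $m$ and $e$ are positive and finite.

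### 2.1 Stationarity and ergodicity

It is convenient to treat the innovation as multiplier number $0$, renewed in every period. Put $\delta_0=0$ and $\delta_j=1-\gamma_j$ for $j\ge1$, so that $1>\delta_1>\dots>\delta_k>0$. We use the convention $0^0=1$.

Take independent variables $B_{j,t}$ and $U_{j,t}$, for $0\le j\le k$ and $t\in\mathbb Z$. Here $B_{j,t}$ equals $0$ with probability $\delta_j$ and $1$ otherwise. The variable $U_{j,t}$ has the law of $e-\mathrm Ee$ if $j=0$, and of $m-\mathrm Em$ if $j\ge1$. Let $y_{j,t}=U_{j,\tau}$, where $\tau$ is the last time up to $t$ at which $B_{j,\tau}=1$. We may then take
$$x_t=\mathrm Ex_0+y_t,\qquad y_t=\sum_{j=0}^ky_{j,t}.$$
Any time-invariant function of the *iid* vectors $(B_{j,t},U_{j,t})_{j}$, and $\{y_t\}$ in particular, is strictly stationary and ergodic.

Let $\mathcal F_t$ be generated by these vectors up to time $t$. Chain $j$ escapes renewal during $(s,t]$ with probability $\delta_j^{t-s}$. Otherwise $y_{j,t}$ is a fresh draw. Hence, whenever $w(y_{j,0})$ is integrable,
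$$\mathrm E[w(y_{j,t})\mid\mathcal F_s]=\delta_j^{t-s}\,w(y_{j,s})+(1-\delta_j^{t-s})\,\mathrm Ew(y_{j,0}),\qquad s\le t.\tag{2.1}$$

### 2.2 Moments, cumulants and spectral density

Let $\sigma_j^2=\mathrm Ey_{j,0}^2$, which is $\sigma_e^2$ for $j=0$ and $\sigma_m^2$ otherwise. By (2.1) with $w(y)=y$, the autocovariance function and spectral density of $x_t$ are
$$c(h)=\sum_{j=0}^k\sigma_j^2\delta_j^{|h|},\qquad f(\omega)=\frac1{2\pi}\sum_{j=0}^k\frac{\sigma_j^2(1-\delta_j^2)}{1+\delta_j^2-2\delta_j\cos\omega}.\tag{2.2}$$
The function $f$ is positive, even and $2\pi$-periodic in $\omega$. It is infinitely differentiable jointly in $\omega$ and $(\sigma_m^2,b,\gamma_k,\sigma_e^2)$.

When the fourth moments $\mu_j=\mathrm Ey_{j,0}^4$ are finite, (2.1) has two further consequences, derived in Appendix A.1. The first is the uniform forgetting bound
$$\big\|\mathrm E(y_sy_t\mid\mathcal F_0)-c(t-s)\big\|_2\le C\delta_1^{\,t}\qquad\text{for all }t\ge0\text{ and all }s\le t,\tag{2.3}$$
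where $\|\cdot\|_2$ is the $L^2$ norm and $C$ does not depend on $s$ or $t$. The second is that, for $t_1\le t_2\le t_3\le t_4$,
$$\operatorname{cum}(y_{t_1},y_{t_2},y_{t_3},y_{t_4})=\sum_{j=0}^k\delta_j^{\,t_4-t_1}\big(\mu_j-\sigma_j^4-2\sigma_j^4\delta_j^{\,t_3-t_2}\big).\tag{2.4}$$

For at most $(2\rho+1)^3$ triples $(u_1,u_2,u_3)$ does the set $\{0,u_1,u_2,u_3\}$ have range $\rho$. So (2.4) shows that the cumulants are absolutely summable, and the trispectrum
$$S(\omega_1,\omega_2,\omega_3)=\frac1{(2\pi)^3}\sum_{u_1,u_2,u_3}\operatorname{cum}(y_0,y_{u_1},y_{u_2},y_{u_3})\,e^{-\iota(u_1\omega_1+u_2\omega_2+u_3\omega_3)}\tag{2.5}$$
is well defined. Here $\iota$ is the imaginary unit.

## 3 Estimation and inference

### 3.1 Whittle estimation

As in ZBS, the parameter $\theta$ consists of $b$, $\gamma_k$, one parameter for the law of $M$ and one for the law of $\epsilon_0$. The last two range over intervals, and determine $\sigma_m^2$ and $\sigma_e^2$ through continuous one-to-one functions, which we call the *variance maps*. Known components are left out of $\theta$. So is $b$ when $k=1$, since it then plays no role.

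Write $f(\omega;\theta)$ for the spectral density in (2.2), $\theta_0$ for the true parameter and $f_0=f(\cdot\,;\theta_0)$. With $\omega_i=2\pi i/n$, the Whittle estimator $\hat\theta_n$ is any measurable minimizer over a set $\Theta$ of
$$Q_n(\theta)=\frac1n\sum_{i=1}^{n-1}\left(\log f(\omega_i;\theta)+\frac{I_n(\omega_i)}{f(\omega_i;\theta)}\right),\qquad I_n(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^nx_te^{-\iota\omega t}\Big|^2.$$

**Proposition 1.** *Suppose that $\Theta$ is compact and contains $\theta_0$, and that distinct points of $\Theta$ have distinct spectral densities. Then $\hat\theta_n\to\theta_0$ almost surely.*

Appendix A.2 contains the proof, which uses second moments only. For the limiting distribution, let $\mathbf g(\omega)$ be the gradient of $\log f(\omega;\theta)$ in $\theta$ at $\theta_0$. All integrals below are over $[-\pi,\pi]$.

**Proposition 2.** *In the setting of Proposition 1, suppose that $\theta_0$ is interior to $\Theta$ and that the variance maps have nonzero derivatives there. If $\mathrm Em^4<\infty$ and $\mathrm Ee^4<\infty$, then the matrix*
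$$\mathbf M=\frac1{2\pi}\int\mathbf g(\omega)\mathbf g(\omega)'\,d\omega$$
*is nonsingular, and*
$$\sqrt n\,(\hat\theta_n-\theta_0)\overset d\longrightarrow\mathrm N\big(0,\mathbf M^{-1}\mathbf V\mathbf M^{-1}\big),$$
*where*
$$\mathbf V=2\mathbf M+\frac1{2\pi}\iint\frac{\mathbf g(\omega_1)}{f_0(\omega_1)}\frac{\mathbf g(\omega_2)'}{f_0(\omega_2)}\,S(-\omega_1,\omega_2,-\omega_2)\,d\omega_1d\omega_2.\tag{3.1}$$

This is Proposition 2 of ZBS with $4+r$ replaced by $4$, and it is proved in Appendix A.3. We have spelled out three conditions that their statement needs implicitly.

1. The true parameter must be interior. At an endpoint the estimator can err in only one direction.
2. The derivatives of the variance maps must be nonzero, since otherwise $\mathbf M$ has a zero row. This holds in all their specifications: $\sigma_m^2=\frac14\log^2\frac{m_0}{2-m_0}$ for binomial multipliers, $\sigma_m^2=2\lambda$ for log-normal multipliers, and $\sigma_e^2=\pi^2/(6\kappa^2)$ for Weibull innovations.
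3. ZBS print the fourth-moment condition for $\epsilon_t$, but their proof uses it for $\log\epsilon_t$. Without the latter, $S$ is undefined.

### 3.2 The limiting variance

The matrix $\mathbf V$ can be made explicit, although the proof of Proposition 2 does not need this. Let
$$\mathbf a_h=\frac1{(2\pi)^2}\int\frac{\mathbf g(\omega)}{f_0(\omega)}e^{\iota h\omega}d\omega,\qquad K(h,l)=\sum_{t\in\mathbb Z}\operatorname{cum}(y_0,y_h,y_t,y_{t+l}).$$
Then $\mathbf V=2\mathbf M+\sum_{h,l}\mathbf a_h\mathbf a_l'K(h,l)$, by step (c) of Appendix A.3. The function $K$ is symmetric and even in each argument. Appendix A.4 shows that, for $h\ge l\ge0$,
$$K(h,l)=\sum_{j=0}^k\left\{(\mu_j-\sigma_j^4)\,\delta_j^{h}\Big(h-l+\frac{1+\delta_j}{1-\delta_j}\Big)-2\sigma_j^4\,\delta_j^{h+l}\Big(h+l+\frac{1+\delta_j^2}{1-\delta_j^2}\Big)\right\}.\tag{3.2}$$

ZBS remark that the trispectrum vanishes when multipliers and innovations are log-normal. This is not so. Each $y_{j,t}$ is then normal, but the chains with $j\ge1$ are not Gaussian processes. With $\mu_j=3\sigma_j^4$, the cumulant (2.4) is strictly positive whenever $t_2<t_3$, so the fourth-order term in (3.1) should be retained in that case too.

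## 4 Conclusion

The Whittle asymptotics of the MSMD model follow from the renewal identity (2.1), the ergodic theorem and one application of the martingale central limit theorem. Four moments suffice, and the limiting variance is explicit. The argument uses only the additive form of $x_t$, so it applies equally to the logarithms of squared returns in the volatility model of Calvet and Fisher (2004).

## A Mathematical appendix

Besides the ergodic theorem, we use the following theorem of Billingsley (1961). If $\{D_t\}$ is a strictly stationary, ergodic, square-integrable martingale difference sequence, then $n^{-1/2}\sum_{t=1}^nD_t\overset d\to\mathrm N(0,\mathrm ED_0^2)$. The letter $C$ denotes constants that do not depend on $n$ or on any time or lag.

### A.1 Derivation of (2.3) and (2.4)

Let $t\ge0$ and $s\le t$. Condition first on $\mathcal F_{\max(s,0)}$ and then on $\mathcal F_0$. By (2.1) and the independence of the chains,
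$$\mathrm E(y_{j,s}y_{l,t}\mid\mathcal F_0)=\begin{cases}\delta_l^{\,t}\,y_{j,s}\,y_{l,0}&\text{if }s\le0,\\[2pt]\delta_l^{\,t}\,\delta_j^{\,s}\,y_{j,0}\,y_{l,0}&\text{if }s>0,\ j\ne l,\\[2pt]\delta_l^{\,t}\,(y_{l,0}^2-\sigma_l^2)+\delta_l^{\,t-s}\sigma_l^2&\text{if }s>0,\ j=l.\end{cases}$$
By the Cauchy–Schwarz inequality, each of these has standard deviation at most $\delta_1^{\,t}\max_j\mu_j^{1/2}$. Their sum over $j$ and $l$ is $\mathrm E(y_sy_t\mid\mathcal F_0)$, whose mean is $c(t-s)$. This gives (2.3).

For (2.4), cumulants add over independent chains, so we fix one chain and drop its index. Let $Y_1,\dots,Y_4$ be its values at $t_1\le\dots\le t_4$, and let $p,q,r$ be the successive gaps between these times. Applying (2.1) from the latest time backwards,
$$\begin{aligned}\mathrm E(Y_1Y_2Y_3Y_4)&=\delta^r\,\mathrm E(Y_1Y_2Y_3^2)\\&=\delta^r\big[\delta^q\,\mathrm E(Y_1Y_2^3)+(1-\delta^q)\sigma^2\,\mathrm E(Y_1Y_2)\big]\\&=\delta^{p+r}\big[\delta^q\mu+(1-\delta^q)\sigma^4\big].\end{aligned}$$
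The three products of pairwise covariances sum to $\sigma^4(\delta^{p+r}+2\delta^{p+2q+r})$. Subtracting them leaves $\delta^{p+q+r}(\mu-\sigma^4-2\sigma^4\delta^q)$, which is (2.4). ∎

### A.2 Proof of Proposition 1

(a) *Periodogram averages.* Let $\phi$ be a real, even, $2\pi$-periodic function with three continuous derivatives. Let $\|\phi\|_{C^3}$ be the largest supremum norm of $\phi$ and these derivatives. Expand
$$\phi(\omega)=2\pi\sum_{h\in\mathbb Z}a_he^{\iota h\omega}.$$
The $a_h$ are real and even, and integration by parts gives $|a_h|\le C\|\phi\|_{C^3}(1+|h|)^{-3}$. Define
$$J_n(\phi)=\frac1n\sum_{i=1}^{n-1}\phi(\omega_i)I_n(\omega_i),\qquad J(\phi)=\frac1{2\pi}\int\phi f_0\,d\omega.$$
Substituting the expansion,
$$J_n(\phi)-J(\phi)=\sum_ha_h\big(c_n(h)-c(h)\big),\qquad c_n(h)=\frac{2\pi}n\sum_{i=1}^{n-1}I_n(\omega_i)e^{\iota h\omega_i}.\tag{A.1}$$
Note that $c_n$ is even and that $|c_n(h)|\le c_n(0)$.

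At the frequencies $\omega_1,\dots,\omega_{n-1}$ the periodogram is unchanged if $x_t$ is replaced by $y_t$. Let $[s]\in\{1,\dots,n\}$ be the residue of $s$ modulo $n$, and let $\bar y=n^{-1}\sum_{t=1}^ny_t$. Orthogonality of the Fourier basis gives
$$c_n(h)=\frac1n\sum_{t=1}^ny_ty_{[t-h]}-\bar y^2,$$
where $\bar y^2$ accounts for the omitted zero frequency. Thus, for $h\ge0$,
$$c_n(h)=\frac1n\sum_{t=1}^ny_ty_{t-h}+r_n(h),\qquad r_n(h)=\frac1n\sum_{t=1}^{\min(h,n)}y_t\,(y_{[t-h]}-y_{t-h})-\bar y^2.\tag{A.2}$$

(b) *Uniform convergence.* By the ergodic theorem $\bar y\to0$ almost surely, and hence $y_n/n\to0$. For fixed $h$ it follows that $r_n(h)\to0$. Another application of the ergodic theorem then gives $c_n(h)\to c(h)$ almost surely. Since $|c_n(h)|\le c_n(0)$, dominated convergence in (A.1) yields
$$\sup_{\|\phi\|_{C^3}\le1}|J_n(\phi)-J(\phi)|\to0\qquad\text{almost surely.}\tag{A.3}$$
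We also have the usual bound for Riemann sums,
$$\Big|\frac1n\sum_{i=1}^{n-1}\phi(\omega_i)-\frac1{2\pi}\int\phi\,d\omega\Big|\le\frac{C\|\phi\|_{C^3}}n.\tag{A.4}$$
The $C^3$ norms of $1/f(\cdot\,;\theta)$ and $\log f(\cdot\,;\theta)$ are bounded on the compact set $\Theta$. So, almost surely, $Q_n$ converges uniformly on $\Theta$ to the continuous function $Q(\theta)=\frac1{2\pi}\int(\log f+f_0/f)\,d\omega$.

(c) *Identification.* With $\Phi(u)=u+e^{-u}-1$,
$$Q(\theta)-Q(\theta_0)=\frac1{2\pi}\int\Phi\big(\log f(\omega;\theta)-\log f_0(\omega)\big)\,d\omega.\tag{A.5}$$
Since $\Phi(u)>0$ for $u\ne0$, the point $\theta_0$ is the only minimizer of $Q$. By uniform convergence, every limit point of $\hat\theta_n$ minimizes $Q$. As $\Theta$ is compact, $\hat\theta_n\to\theta_0$ almost surely. ∎

### A.3 Proof of Proposition 2

In steps (a) to (e) the variance maps are the identity, so that $f$ is infinitely differentiable in $\theta$. Step (f) removes this restriction.

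(a) *The score is a stationary partial sum.* Fix a vector $v$ and put $\phi=v'\mathbf g/f_0$, with coefficients $a_h$ as in A.2. Differentiating $Q_n$ and using (A.4),
$$v'\nabla Q_n(\theta_0)=\frac1n\sum_{i=1}^{n-1}v'\mathbf g(\omega_i)-J_n(\phi)=J(\phi)-J_n(\phi)+O(1/n).$$
Define
$$Z_t=\sum_{h\in\mathbb Z}a_h\big(y_ty_{t-|h|}-c(h)\big),$$
a series that converges absolutely in $L^2$. By (A.1) and (A.2),
$$J_n(\phi)-J(\phi)=\frac1n\sum_{t=1}^nZ_t+\sum_ha_hr_n(|h|).$$
For $h\ge0$ we have $\mathrm E|r_n(h)|\le2h\,c(0)/n+\mathrm E\bar y^2\le C(1+h)/n$, because $c$ is absolutely summable. Since $\sum_h(1+|h|)|a_h|<\infty$, it follows that
$$\sqrt n\,v'\nabla Q_n(\theta_0)=-\frac1{\sqrt n}\sum_{t=1}^nZ_t+O_p(n^{-1/2}).\tag{A.6}$$

(b) *Martingale approximation.* Because (2.3) is uniform in the lag,
$$\|\mathrm E(Z_t\mid\mathcal F_0)\|_2\le C\delta_1^{\,t}\sum_h|a_h|,\qquad t\ge0.\tag{A.7}$$
Hence $R_t=\sum_{u\ge1}\mathrm E(Z_{t+u}\mid\mathcal F_t)$ converges in $L^2$. Put $D_t=Z_t+R_t-R_{t-1}$. This sequence is adapted, stationary, ergodic and square-integrable. Moreover $\mathrm E(Z_t+R_t\mid\mathcal F_{t-1})=R_{t-1}$, so it is a martingale difference sequence. Summing,
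$$\sum_{t=1}^nZ_t=\sum_{t=1}^nD_t+R_0-R_n,$$
and $R_0-R_n$ is bounded in $L^2$. By Billingsley's theorem, $n^{-1/2}\sum_{t=1}^nZ_t\overset d\to\mathrm N(0,s^2)$, where
$$s^2=\mathrm ED_0^2=\lim_{n\to\infty}\frac1n\mathrm E\Big(\sum_{t=1}^nZ_t\Big)^2=\sum_{t\in\mathbb Z}\mathrm E(Z_0Z_t).$$
The last series converges absolutely by (A.7).

(c) *The variance.* By the definition of the fourth cumulant,
$$\operatorname{Cov}(y_0y_h,\,y_ty_{t+l})=c(t)c(t+l-h)+c(t+l)c(t-h)+\operatorname{cum}(y_0,y_h,y_t,y_{t+l}).$$
The sum over $t$ of the absolute values on the right is bounded uniformly in $h$ and $l$, by (2.2) and (2.4). We may therefore interchange sums. By stationarity, the sum over $t$ is unaffected by the signs of $h$ and $l$. Parseval's identity gives $\sum_tc(t)c(t+u)=2\pi\int f_0^2e^{\iota u\omega}d\omega$, so with $K(h,l)=\sum_t\operatorname{cum}(y_0,y_h,y_t,y_{t+l})$,
$$\begin{aligned}s^2&=\sum_{h,l}a_ha_l\Big[2\pi\int f_0^2\big(e^{\iota(l-h)\omega}+e^{\iota(l+h)\omega}\big)d\omega+K(h,l)\Big]\\&=\frac1\pi\int\phi^2f_0^2\,d\omega+\sum_{h,l}a_ha_lK(h,l).\end{aligned}$$
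The first term is $2v'\mathbf Mv$. For the second, put $(u_1,u_2,u_3)=(h,t,t+l)$ in (2.5) to get
$$S(-\omega_1,\omega_2,-\omega_2)=\frac1{(2\pi)^3}\sum_{h,l}K(h,l)\,e^{\iota(h\omega_1+l\omega_2)}.$$
Since $\int\phi\,e^{\iota h\omega}d\omega=(2\pi)^2a_h$, the second term equals
$$\frac1{2\pi}\iint\phi(\omega_1)\phi(\omega_2)S(-\omega_1,\omega_2,-\omega_2)\,d\omega_1d\omega_2.$$
Thus $s^2=v'\mathbf Vv$, and $\mathbf V$ is symmetric because $K$ is. By (A.6) and the Cramér–Wold device,
$$\sqrt n\,\nabla Q_n(\theta_0)\overset d\longrightarrow\mathrm N(0,\mathbf V).\tag{A.8}$$

(d) *Nonsingularity of $\mathbf M$.* Suppose $v'\mathbf Mv=0$, and let a dot denote differentiation at $\theta_0$ in the direction $v$. Then $\dot f\equiv0$, so $\dot c(h)=0$ for all $h$. For $h\ge1$ this reads
$$\sum_{j=1}^k\Big(\dot{(\sigma_m^2)}+h\,\sigma_m^2\,\dot\delta_j/\delta_j\Big)\delta_j^{\,h}=0.$$
The $2k$ sequences $\delta_j^h$ and $h\delta_j^h$ decay at different rates, so they are linearly independent. Hence $\sigma_m^2$ and all the $\delta_j$ have zero derivative. So do $\gamma_k=1-\delta_k$ and, if $k\ge2$, $b=\log\delta_k/\log\delta_{k-1}$. Finally, $\dot c(0)=0$ shows that $\sigma_e^2$ has zero derivative. Thus $v=0$.

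(e) *Taylor expansion.* Apply (A.3) and (A.4) to the second derivatives in $\theta$ of $1/f$ and $\log f$. This shows that, almost surely, $\nabla^2Q_n\to\nabla^2Q$ uniformly on a closed ball around $\theta_0$. Since $\Phi'(0)=0$ and $\Phi''(0)=1$, equation (A.5) gives $\nabla^2Q(\theta_0)=\mathbf M$. By Proposition 1, $\hat\theta_n$ is eventually an interior minimizer inside that ball, and then
$$0=\nabla Q_n(\theta_0)+\mathbf H_n(\hat\theta_n-\theta_0),\qquad\mathbf H_n=\int_0^1\nabla^2Q_n\big(\theta_0+u(\hat\theta_n-\theta_0)\big)\,du.$$
As $\mathbf H_n\to\mathbf M$ almost surely, (A.8) and step (d) give the stated limit.

(f) *General variance maps.* Let $T$ replace each distribution parameter in $\theta$ by the corresponding variance. It is a homeomorphism between products of intervals, and $T(\hat\theta_n)$ is a Whittle estimator on $T(\Theta)$. Steps (a) to (e) apply to it, with matrices $\tilde{\mathbf M}$ and $\tilde{\mathbf V}$, say. The Jacobian $\mathbf A$ of $T$ at $\theta_0$ is diagonal and invertible, and the chain rule gives $\mathbf M=\mathbf A\tilde{\mathbf M}\mathbf A$ and $\mathbf V=\mathbf A\tilde{\mathbf V}\mathbf A$. So $\mathbf M$ is nonsingular, and the delta method for $T^{-1}$ gives the limiting variance
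$$\mathbf A^{-1}\tilde{\mathbf M}^{-1}\tilde{\mathbf V}\tilde{\mathbf M}^{-1}\mathbf A^{-1}=\mathbf M^{-1}\mathbf V\mathbf M^{-1}.\qquad∎$$

### A.4 Derivation of (3.2)

Fix one chain and let $h\ge l\ge0$. Let $\rho$ be the range of the four times $0,h,t,t+l$, and $q$ the gap between the middle two. By (2.4), the chain contributes $(\mu-\sigma^4)\delta^\rho-2\sigma^4\delta^{\rho+q}$ to their cumulant.

For the $h-l+1$ values $0\le t\le h-l$ we have $(\rho,q)=(h,l)$. The other values are $t=-u$ and $t=h-l+u$ with $u\ge1$, and both give $(\rho,q)=(h+u,|l-u|)$. Therefore
$$\sum_t\delta^\rho=\delta^h\Big(h-l+1+\frac{2\delta}{1-\delta}\Big),\qquad\sum_t\delta^{\rho+q}=\delta^{h+l}\Big(h+l+1+\frac{2\delta^2}{1-\delta^2}\Big).$$
Summing over the chains gives (3.2). ∎
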